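# A Critical Smoothness for Nonparametric Spatial Prediction under Infill Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary random field of smoothness $\nu<2$ is sampled with mesh $1/m$ in a fixed cube of $\mathbb R^N$, $N\ge2$. The central value is missing and is predicted through a fixed symmetric vicinity containing the nearest neighbours. We first consider Hölder fields whose conditional mean at a site, given all the others, is a Lipschitz function of the vicinity. When the Lipschitz bound is large enough, we find the exact order of the minimax excess risk, and show that the kernel predictor of Biau and Cadre attains it without any mixing assumption. This risk is $o(m^{-2\nu})$ if and only if $\nu<2N/(N+1)$. The same threshold governs Gaussian fields with a spectral density of Matérn order. Below it, a suitably tuned kernel predictor is asymptotically equivalent to kriging from the vicinity. From the threshold on, every deterministic bandwidth sequence fails for a generic spectral density. For the planar Matérn field, with eight neighbours and a compactly supported radial kernel, equivalence is achievable exactly when $\nu<4/3$.

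*Index Terms* — Spatial prediction, Infill asymptotics, Minimax lower bound, Kernel regression, Kriging.

*AMS Classification*: 62G08, 62H11, 62C20.

## 1 Introduction

A missing value of a random field can be predicted without a covariance model. One looks for sites whose neighbours resemble those of the missing site, and averages the values found there. Biau and Cadre [4] formalized this procedure as a kernel predictor, and proved its consistency and asymptotic normality for mixing fields observed on an increasing domain. They mention, but do not treat, infill asymptotics, where the domain is fixed and the grid is refined. This second framework is the usual one for judging kriging (Stein [16]). We determine how far the kernel predictor can be carried into it.

Later work on spatial regression and pattern matching has mostly kept weak dependence and a growing domain. See Hallin, Lu and Tran [9], Levina and Bickel [12], Dabo-Niang, Ternynck and Yao [6], and Krebs [10], who obtains the rates of independent data up to logarithms. Lu and Tjøstheim [13] let the sites become dense, but their domain also expands. On a fixed domain, Lahiri [11] showed that common estimators can be inconsistent. Siviero, Chautru and Clémençon [15] study kriging with an estimated covariance, and Bevilacqua and Araya [3] compare kriging with the best nonlinear predictor for transformed Gaussian fields. Arias-Castro, Salmon and Willett [1] give rates for patch methods in the different problem of denoising an image. We know of no earlier minimax rate or smoothness threshold for the problem considered here.

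We use the following notation.

- The dimension is $N\ge2$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\mathcal I_m=\{i\in\mathbb Z^N:|i|\le m\}$. The variable $Z_i$ is the value of the field at $i/m$. It is observed for $i\in\mathcal I_m\setminus\{0\}$.
- The vicinity $\mathcal V\subset\mathbb Z^N\setminus\{0\}$ has $d$ elements, satisfies $\mathcal V=-\mathcal V$, and contains the basis vectors $e_1,\dots,e_N$. The *pattern* at $i$ is $\tilde Z_i=(Z_{i+v})_{v\in\mathcal V}$, and $\bar Z_i$ is the average of its components.
- The kernel $K:\mathbb R^{\mathcal V}\to[0,1]$ is Lipschitz, vanishes outside the unit ball, and satisfies $K(0)>0$. The bandwidth $h>0$ is deterministic.

Let $\mathcal T_m$ be the set of observed sites whose pattern is observed. The kernel predictor is

$$\hat r=\frac1D\sum_{i\in\mathcal T_m}K_iZ_i,\qquad K_i=K\Big(\frac{\tilde Z_0-\tilde Z_i}{h}\Big),\qquad D=\sum_{i\in\mathcal T_m}K_i. \tag{1.1}$$

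When $D=0$ we set $\hat r=\bar Z_0$.

Consistency is too weak a requirement on a fixed domain. For a field of smoothness $\nu<2$, the plain average $\bar Z_0$ already predicts $Z_0$ with an error of order at most $\sigma=m^{-\nu}$. The question is whether the best predictor can be learned with an error $o(\sigma)$.

A count suggests the answer. At resolution $\sigma$, the level of a pattern takes about $m^\nu$ values. If $\nu>1$, each of its $N$ slopes takes about $m^{\nu-1}$ values. The remaining coordinates take boundedly many. There are thus about $m^Q$ patterns for $m^N$ sites, where

$$Q=\nu+N(\nu-1)_+,\qquad\text{and}\qquad Q<N\iff\nu<\nu_c:=\frac{2N}{N+1}. \tag{1.2}$$

Counts of this kind occur in the theory of local times (Pitt [14]), and local time serves as a sample size in infill estimation for diffusions (Florens-Zmirou [7]). We prove that (1.2) is the true threshold, and that the critical case belongs to the side of failure.

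Section 2 gives a lower bound for all predictors and a matching upper bound for (1.1). Section 3 treats Gaussian fields. The theorems are proved in Section 4.

## 2 Minimax prediction of Hölder fields

### 2.1 Notation and hypotheses

For $0\le\nu<2$, let $\Sigma_\nu$ be the set of functions $F:\mathbb R^N\to[-1,1]$ subject to the following conditions.

- If $\nu=0$, there is no further condition.
- If $0<\nu\le1$, then $|F(s)-F(t)|\le\|s-t\|^\nu$.
- If $1<\nu<2$, then $\|\nabla F\|\le1$ and $\|\nabla F(s)-\nabla F(t)\|\le\|s-t\|^{\nu-1}$.

We denote by $\mathcal M_m(\nu,L)$ the class of strictly stationary fields $(Z_i)_{i\in\mathbb Z^N}$ satisfying two hypotheses.

(**H1**) With probability 1, there is $F\in\Sigma_\nu$ such that $Z_i=F(i/m)$ for all $i$.

(**H2**) One has $\mathbf E[Z_0\mid Z_i,\ i\ne0]=r(\tilde Z_0)$ for an $L$-Lipschitz function $r:\mathbb R^{\mathcal V}\to\mathbb R$.

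Hypothesis (**H2**) is the vicinity assumption of [4], imposed on the conditional mean only, together with a global version of their Lipschitz condition. For any predictor $T$, that is, any measurable function of the observations, it gives

$$\mathbf E(T-Z_0)^2-\mathbf E\big(r(\tilde Z_0)-Z_0\big)^2=\mathbf E\big(T-r(\tilde Z_0)\big)^2 .$$

We call this quantity the excess risk, and we set

$$h^*_m=m^{-\nu-(N-Q)_+/(d+2)}.$$

### 2.2 The exact rate

**Theorem 2.1** *Let $0\le\nu<2$ and $L\ge45$. There is $c>0$ such that, for all large $m$,*

$$\inf_T\ \sup_{\mathcal M_m(\nu,L)}\mathbf E\big(T-r(\tilde Z_0)\big)^2\ge c\,(h_m^*)^2 .$$

**Theorem 2.2** *Let $0\le\nu<2$, $L>0$ and $h=h_m^*$. There is $C$ such that, for all large $m$,*

$$\sup_{\mathcal M_m(\nu,L)}\mathbf E\big(\hat r-r(\tilde Z_0)\big)^2\le C\,(h_m^*)^2 .$$

For the four nearest neighbours in the plane, the minimax excess risk therefore has order

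$$m^{-(5\nu+2)/3}\ \ (0\le\nu\le1),\qquad m^{-\nu-4/3}\ \ (1\le\nu\le\tfrac43),\qquad m^{-2\nu}\ \ (\tfrac43\le\nu<2).$$

The optimal mean squared prediction error is $O(\sigma^2)$ on the class. Hence, when $\nu_c\le\nu<2$ and $L\ge45$, every predictor exceeds that error by a fixed factor on some field of the class. No method then improves on the order of excess risk achieved by the plain average. As usual in minimax bounds, the unfavourable fields depend on $m$.

For $\nu=0$ the mesh plays no role, and we are in the increasing-domain setting, with bounded fields. The rate is then $n^{-2/(d+2)}$, where $n\asymp m^N$ is the sample size. The upper bound needs neither mixing nor densities, while the lower bound is proved with finitely dependent fields.

## 3 Prediction of Gaussian fields

We now show that the threshold also appears for the standard fields of geostatistics, which are not subject to (**H1**) or (**H2**). Fix $0<\nu<2$ and $0<c_1<c_2$, and let

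$$f_\nu(\omega)=(1+\|\omega\|^2)^{-\nu-N/2}$$

be the Matérn spectral density. Let $\mathcal F$ be the set of even measurable functions $f$ with $c_1f_\nu\le f\le c_2f_\nu$. It is a complete metric space for the $L^1$ distance.

For $f\in\mathcal F$, let $\xi$ be the centered stationary Gaussian field on $\mathbb R^N$ with spectral density $f$, and put $Z_i=\xi(i/m)$. As in [4], the target is

$$\mathbf E[Z_0\mid\tilde Z_0]=\lambda\cdot\tilde Z_0 ,\qquad\lambda=\lambda(f,m),$$

which is the kriging predictor from the vicinity. Its error has exact order $\sigma$ (Lemma 4.2). Put

$$e_m(f,h)=\mathbf E\min\big(1,\,|\hat r-\lambda\cdot\tilde Z_0|/\sigma\big).$$

We call a bandwidth sequence $(h_m)$ *efficient at $f$* if $e_m(f,h_m)\to0$.

**Theorem 3.1** *Let $0<\nu<\nu_c$ and $h_m=m^{-\nu-\beta}$, where $0<\beta<(N-Q)/d$. Then $\sup_{f\in\mathcal F}e_m(f,h_m)\to0$.*

We call $K$ *radial* if $K(x)=K_*(\|x\|^2)$ with $K_*$ Lipschitz. The Epanechnikov kernel is an example.

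**Theorem 3.2** *Let $\nu_c\le\nu<2$.*

*(i) One has $\liminf_m\inf_{h>0}\sup_{f\in\mathcal F}e_m(f,h)>0$. Moreover, the set of densities at which any given bandwidth sequence is efficient is meagre in $\mathcal F$.*

*(ii) If $K$ is radial and some bandwidth sequence is efficient at $f$, then $(\bar Z_0-\lambda\cdot\tilde Z_0)/\sigma\to0$ in $L^2$.*

Part (i) allows product kernels, which are those used for prediction in [4]. In part (ii) the bandwidth may depend on $f$. From the threshold on, a radial kernel thus succeeds only if the plain average already does. Unlike Theorem 2.1, these statements concern only the predictor (1.1).

**Corollary 3.1** *Let $N=2$, $\mathcal V=\{-1,0,1\}^2\setminus\{0\}$ and $0<\nu<2$, and let $K$ be radial. There is a bandwidth sequence efficient at $f_\nu$ if and only if $\nu<4/3$.*

In this setting, pattern matching can reproduce kriging for Whittle's field ($\nu=1$), but not for the Matérn field with $\nu=3/2$.

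**Proof of Corollary 3.1** Sufficiency is Theorem 3.1. Let $4/3\le\nu<2$. Near $0$, the Matérn covariance is $\alpha_0+\alpha_1\|t\|^2+\alpha_2\|t\|^{2\nu}+o(\|t\|^{2\nu})$, with $\alpha_2\neq0$ (see [16], Chapter 2). Set

$$\Lambda=Z_{(1,0)}+Z_{(-1,0)}-Z_{(1,1)}-Z_{(-1,-1)},\qquad \Gamma(v)=\|v\|^{2\nu}-\tfrac18\sum_{u\in\mathcal V}\|v-u\|^{2\nu}.$$

The constant and quadratic terms cancel, so that $\operatorname{Var}\Lambda=O(\sigma^2)$ and

$$\sigma^{-2}\operatorname{Cov}(Z_0-\bar Z_0,\Lambda)\to2\alpha_2\big(\Gamma(1,0)-\Gamma(1,1)\big)=\tfrac{\alpha_2}4(2^\nu-1)(2^\nu-2)(2^\nu+4)\ne0 .$$

Since $Z_0-\lambda\cdot\tilde Z_0$ is orthogonal to $\Lambda$, the conclusion of Theorem 3.2 (ii) fails. ∎

## 4 Proofs

### 4.1 General notation and a counting result

The integer $m$ is always large. The positive constants $c,C$ may change from line to line, and never depend on $m$, $h$ or the field within its class. We put

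$$\eta=h/\sigma,\qquad\gamma=m^{-\min(\nu,1)},\qquad R=\max_{v\in\mathcal V}|v|.$$

We fix $\kappa\in(0,1)$ such that $K(x)\ge\kappa$ for $\|x\|\le2\kappa$. We also fix a smooth function $\chi$ on $\mathbb R^N$, equal to $1$ for $|u|\le1/8$ and to $0$ for $|u|\ge1/4$. Note that $\mathcal T_m\cap\mathcal V=\emptyset$, because $\mathcal V$ is symmetric.

Let $M_j\ge1$ be the number of sites $i\in\mathbb Z^N$ with $|i-j|\le m/2$ and $\|\tilde Z_i-\tilde Z_j\|\le\kappa h$, and let $M=M_0$. All but at most $d+1$ of the sites counted by $M$ lie in $\mathcal T_m$. Hence

$$M\le C(1+D). \tag{4.1}$$

The next result adapts the covering arguments used to check Stone's conditions [17] for kernel estimates ([8], Chapter 5). Stationarity takes the place of independence.

**Proposition 4.1** *Let $(Z_i,Y_i)$ be strictly stationary, with $Y_i\ge0$.*

*(i) One has $\mathbf E\big[M^{-1}\sum_{i\in\mathcal I_m}Y_i\mathbf 1\{\|\tilde Z_i-\tilde Z_0\|\le2h\}\big]\le C\,\mathbf EY_0$.*

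*(ii) If a Borel set $\mathcal C$ is covered by $n$ sets of diameter at most $\kappa h$, then $\mathbf E[M^{-1}\mathbf 1\{\tilde Z_0\in\mathcal C\}]\le Cn\,m^{-N}$.*

**Proof of Proposition 4.1** Call a set of sites a cluster if its diameter is at most $m/2$ and its patterns are within $\kappa h$ of each other. The sum of $1/M_j$ over a cluster is at most $1$. By stationarity, the expectation in (i) equals

$$\mathbf E\Big[Y_0\sum_{j\in\mathcal I_m}M_j^{-1}\mathbf 1\{\|\tilde Z_j-\tilde Z_0\|\le2h\}\Big],$$

and the contributing sites split into at most $C$ clusters. The expectation in (ii) equals $(2m+1)^{-N}\mathbf E\sum_{j\in\mathcal I_m}M_j^{-1}\mathbf 1\{\tilde Z_j\in\mathcal C\}$, and here at most $Cn$ clusters are needed. ∎

For $x\in\mathbb R^{\mathcal V}$ with average $\bar x$, define

$$\partial x=\big((x_{e_k}-x_{-e_k})/2\big)_{k\le N},\qquad x_v^\circ=x_v-\bar x-v\cdot\partial x .$$

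The triple $(\bar x,\partial x,x^\circ)$ is a linear coordinate system, in which $x^\circ$ ranges over a space of dimension $d-N-1$. For $J\ge1$, let

$$\mathcal C_J=\{x:\ |\bar x|\le J,\ \|\partial x\|\le J\gamma,\ \|x^\circ\|\le J\sigma\}.$$

If $\eta\le1$, this set is covered by $CJ^dh^{-d}\gamma^N\sigma^{d-N-1}=CJ^d\eta^{-d}m^Q$ sets of diameter $\kappa h$. Therefore

$$\mathbf E\big[(1+D)^{-1}\mathbf 1\{\tilde Z_0\in\mathcal C_J\}\big]\le CJ^d\eta^{-d}m^{Q-N}. \tag{4.2}$$

We shall also use, for $1\le\nu<2$, the bound

$$m^{1-\nu}\sum_{\ell\in\{1,2,4,\dots\},\ \ell\le m}\ell^{N(2-\nu)-1}\le Cm^{(N-Q)_+}. \tag{4.3}$$

Indeed, if $N(2-\nu)>1$, the left side is $O(m^{N-Q})$. Otherwise $\nu>1$, and it is $O(m^{1-\nu}\log m)$.

### 4.2 Proof of Theorem 2.1

We start from a Hölder field whose patterns seldom recur, and then let the conditional mean depend freely on the pattern. The lemma below is proved at the end of the paragraph.

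**Lemma 4.1** *There are a stationary random function $F$ on $\mathbb R^N$, with $F/C\in\Sigma_\nu$ almost surely, and an event $\Omega_0$ of positive probability, both independent of $m$, with the following property. For each fixed $a>0$, the field $W_i=\lfloor aF(i/m)/\sigma\rfloor$ satisfies*

$$\sum_{i\in\mathcal I_m}\mathbf P(\tilde W_i=\tilde W_0\mid\Omega_0)\le C_a\,m^{(N-Q)_+}.$$

*The family of fields.* By Taylor's formula and the symmetry of $\mathcal V$, we can fix $a$ so small that $|W_i-\bar W_i|\le2$ for all $i$ and $m$. Let the $U_i$ be independent, uniform on $[1/8,3/8]$, and independent of $(F,\Omega_0)$.

Put $q=\lceil m^{(N-Q)_+/(d+2)}\rceil$ and divide $[1/8,3/8]^{\mathcal V}$ into $q^d$ equal cubes. Let $[u]$ be the cube containing $u$, and let $p(u)\le1/(8q)$ be the distance from $u$ to its boundary. Let $\theta$ assign a sign to each pair formed by a vector $w\in\mathbb Z^{\mathcal V}$ and a cube. The function

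$$g_\theta(w,u)=\theta(w,[u])\,p(u)$$

is $1$-Lipschitz in $u$. Given all the preceding variables, draw independent signs $S_i$ with means

$$\frac{\bar W_i-W_i+g_\theta(\tilde W_i,\tilde U_i)}{5+U_i}\in[-\tfrac12,\tfrac12].$$

For a constant $b>0$, define the strictly stationary fields

$$X_i=W_i+S_i(5+U_i),\qquad Z_i=b\sigma X_i .$$

*Verification of* (**H1**). We have $Z_i=abF(i/m)+b\sigma\Delta_i$ with $|\Delta_i|\le7$. Thus $Z$ is sampled from the function

$$t\mapsto abF(t)+b\sigma\sum_i\Delta_i\,\chi(mt-i).$$

The bumps have disjoint supports, so this function belongs to $\Sigma_\nu$ for a small $b$ independent of $m$.

*Verification of* (**H2**). The variable $X_i$ lies in $\mathcal X=\mathbb Z\pm[1/8,3/8]$. Its position relative to the nearest integer reveals $U_i$ and $S_i$, and hence $W_i$. By construction,

$$\mathbf E\big[X_0\mid W,U,(S_i)_{i\ne0}\big]=\bar W_0+g_\theta(\tilde W_0,\tilde U_0).$$

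The right side is a function $r_\theta(\tilde X_0)$, so it is also the conditional mean of $X_0$ given $(X_i)_{i\neq0}$.

On each connected component of $\mathcal X^{\mathcal V}$, the function $r_\theta$ is $1$-Lipschitz. Points $x,x'$ in different components satisfy $\|x-x'\|\ge1/4$. Since $|r_\theta(x)-\bar x|\le11/2$, for such points

$$|r_\theta(x)-r_\theta(x')|\le\|x-x'\|+11\le45\|x-x'\|.$$

Extend $r_\theta$ to $\mathbb R^{\mathcal V}$ with the same Lipschitz constant. Then (**H2**) holds with $r(x)=b\sigma\,r_\theta(x/(b\sigma))$.

*The risk.* We use Assouad's method, drawing the coordinates of $\theta$ as independent fair signs. Call $(\tilde W_i,[\tilde U_i])$ the label of $i$, and let $\theta^*$ be the sign attached to the label of $0$. Reveal to the predictor the variables $F$, $\mathbf 1_{\Omega_0}$, $U$, and all coordinates of $\theta$ except $\theta^*$. The target is then a known number plus $b\sigma p(\tilde U_0)\theta^*$.

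Let $n^*$ be the number of observed sites having the label of $0$. Only their signs $S_i$ carry information on $\theta^*$. The Kullback divergence between the two conditional laws $P_\pm$ of the sample is thus at most $Cn^*/q^2$. The Bretagnolle–Huber inequality ([18], Lemma 2.6) states that $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$. The conditional Bayes risk is therefore at least

$$\tfrac12\,b^2\sigma^2p(\tilde U_0)^2\exp(-Cn^*/q^2).$$

For $|i|>2R$, the vector $\tilde U_i$ is independent of $\tilde U_0$. Lemma 4.1 then gives

$$\mathbf E[n^*\mid\Omega_0,\tilde U_0]\le C+Cq^{-d}m^{(N-Q)_+}\le Cq^2 .$$

By Jensen's inequality, the Bayes risk is at least

$$c\sigma^2\,\mathbf Ep(\tilde U_0)^2\ge c\sigma^2q^{-2}\ge c(h_m^*)^2 .\qquad ∎$$

**Proof of Lemma 4.1** For $\nu=0$, take $F=0$. For $\nu\notin\{0,1\}$, consider the random Weierstrass series

$$\psi(u)=\sum_{n\ge0}2^{-n\nu}\big(A_n\cos(2^nu)+B_n\sin(2^nu)\big),$$

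where the $(A_n,B_n)$ are independent and uniform on the unit disc. This process is stationary. Let $(\psi^*,\alpha)$ be $(\psi,\nu)$ if $\nu<1$, and $(\psi',\nu-1)$ if $\nu>1$. Then $\psi^*$ is bounded and $\alpha$-Hölder, with deterministic constants.

For $0<|u|\le1$, choose $n$ with $1/2<2^n|u|\le1$. The $n$-th term of $\psi^*(u)-\psi^*(0)$ has a density bounded by $C|u|^{-\alpha}$. By independence, so does the whole increment. Hence, for each constant $C'$ and all integers $|j|\le m$,

$$\mathbf P\big(|\psi^*(j/m)-\psi^*(0)|\le C'm^{-\alpha}\big)\le C(1+|j|)^{-\alpha}. \tag{4.4}$$

Whenever $F/C\in\Sigma_\nu$, Taylor's formula shows that $\tilde W_i=\tilde W_0$ implies

$$|F(i/m)-F(0)|\le C\sigma\qquad\text{and, if }\nu>1,\qquad\|\nabla F(i/m)-\nabla F(0)\|\le Cm^{1-\nu}. \tag{4.5}$$

If $0<\nu<1$, take $F(t)=\psi(t_1)$, and let $\Omega_0$ be the whole space. Summing (4.4) over $\mathcal I_m$ gives $Cm^{N-\nu}=Cm^{N-Q}$.

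If $\nu\ge1$, let $\tau$ be smooth and $8$-periodic, with $\tau(u)=u$ on $[-3,3]$. Take

$$F(t)=\sum_{k=1}^N\big(G_k\,\tau(t_k+\Phi_k)+\psi_k(t_k)\big).$$

Here $G$ is uniform on $[0,1]^N$, $\Phi$ is uniform on $[-4,4]^N$, the $\psi_k$ are copies of $\psi$ (or $0$ when $\nu=1$), and all are independent. On $\Omega_0=\{|\Phi|\le1\}$, the terms in $\tau$ add up to $G\cdot t$ plus a constant for $|t|\le2$.

Given $\Omega_0$, the second condition in (4.5) involves only the $\psi_k$. By (4.4), its probability is at most $C\prod_k(1+|i_k|)^{1-\nu}$. Given $\Phi$ and the $\psi_k$ as well, the first condition has probability at most $C\sigma m/|i|$. The sites with $\ell\le|i|<2\ell$ thus contribute at most $Cm^{1-\nu}\ell^{N(2-\nu)-1}$, and (4.3) completes the proof. ∎

### 4.3 Proof of Theorem 2.2

By (**H1**), we have $\tilde Z_0\in\mathcal C_C$ and $|Z_i-\bar Z_i|\le C\sigma$. Conditioning gives $|r(\tilde Z_i)-\bar Z_i|\le C\sigma$. The residuals $\varepsilon_i=Z_i-r(\tilde Z_i)$ are thus bounded by $C\sigma$. With $S=\sum_{\mathcal T_m}K_i\varepsilon_i$, we obtain, whether or not $D=0$,

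$$|\hat r-r(\tilde Z_0)|\le Lh+\frac{|S|+C\sigma}{1+D}.$$

By (**H2**), $\varepsilon_i$ is orthogonal to every bounded function of $(Z_l)_{l\ne i}$. This is the conditional centering used by Comets and Janžura [5]. Let $\phi(u)=(1+u)^{-2}$ and expand

$$\mathbf E[S^2\phi(D)]=\sum_{i,j\in\mathcal T_m}\mathbf E[\varepsilon_i\varepsilon_jK_iK_j\phi(D)].$$

The pairs with $|i-j|\le2R$ contribute at most $C\sigma^2\,\mathbf E[D\phi(D)]$.

For any other pair, write $D=D_0+D_1+D_2$, where $D_1,D_2\le d$ collect the weights of the sites in $i+\mathcal V$ and $j+\mathcal V$ respectively. The variables $K_i,K_j,D_0$ involve neither $Z_i$ nor $Z_j$. The variables $\varepsilon_j,D_2$ do not involve $Z_i$, and $\varepsilon_i,D_1$ do not involve $Z_j$. Without changing the expectation, we may therefore replace $\phi(D)$ by

$$\phi(D_0+D_1+D_2)-\phi(D_0+D_1)-\phi(D_0+D_2)+\phi(D_0).$$

This is bounded in absolute value by $C(1+D)^{-4}$. These pairs thus contribute at most $C\sigma^2\,\mathbf E[D^2(1+D)^{-4}]$.

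Using (4.2), we conclude that for $\eta\le1$,

$$\mathbf E\big(\hat r-r(\tilde Z_0)\big)^2\le Ch^2+C\sigma^2\,\mathbf E(1+D)^{-1}\le C\sigma^2\big(\eta^2+\min(1,\eta^{-d}m^{Q-N})\big).$$

It remains to take $\eta=m^{-(N-Q)_+/(d+2)}$. ∎

### 4.4 General results on Gaussian fields

From now on $f\in\mathcal F$, $\varepsilon_i=Z_i-\lambda\cdot\tilde Z_i$, and $\|\cdot\|_2$ is the $L^2$ norm. We bound variances from below by means of test functions, a classical device in the theory of local nondeterminism (Berman [2], Pitt [14]).

The Cameron–Martin space $H$ of $\xi$ has squared norm proportional to $\int|\hat\varphi|^2/f$. Uniformly in $f$, its norm is equivalent to that of the Sobolev space of order $\nu+N/2$. If $\ell$ is a finite linear combination of point evaluations, then

$$\|\ell(\xi)\|_2=\sup\{\ell(\varphi):\|\varphi\|_H\le1\}. \tag{4.6}$$

By scaling, for a fixed smooth compactly supported $\varphi$ and $1\le a\le2m$, the function $t\mapsto(a/m)^\nu\varphi((mt-i)/a)$ has $H$-norm at most $C$. The following functions of the site $l$ are therefore sampled from functions of norm at most $C$:

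- the *plateau* $\sigma a^\nu\chi((l-i)/a)$, which for $a=1$ is the *spike* $\sigma\mathbf 1\{l=i\}$;
- the $N$ *ramps* $\sigma a^{\nu-1}(l-i)_k\,\chi((l-i)/a)$.

On $\mathcal I_{2m}$, the same is true of the *linear function* $l\cdot e/m$, for any unit vector $e$.

Finally, consider a fixed number $n$ of functionals $\ell_j$ and of functions $\varphi_k$ with $\|\varphi_k\|_H\le C$. The Cauchy–Schwarz inequality in the exterior power $\wedge^nH$ gives $\det(\ell_j(\varphi_k))^2\le C\det\operatorname{Cov}(\ell_j(\xi))_{j\le n}$. Bounding the Gaussian density by its maximum, we get

$$\mathbf P\Big(\max_j|\ell_j(\xi)|\le2h\Big)\le\frac{Ch^n}{|\det(\ell_j(\varphi_k))|}. \tag{4.7}$$

A *contrast* is a vector $(a_l)_{|l|\le R}$ with $\sum a_l=0$ and $\sum a_l\,l=0$. We write $\pi_l$ for the norm of the projection of $\varepsilon_l$ on the span of $(Z_0,\tilde Z_0)$.

**Lemma 4.2** *(i) Every finite combination satisfies $\|\sum a_lZ_l\|_2\ge c\sigma\max|a_l|$. Also, $\|Z_i-Z_j\|_2\ge c/m$ for distinct $i,j\in\mathcal I_{2m}$.*

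*(ii) A contrast satisfies $\|\sum a_lZ_l\|_2\le C\sigma\|a\|$. Also, $\mathbf P(\tilde Z_0\in\mathcal C_{\log m})\to1$ uniformly in $f$.*

*(iii) One has $c\sigma\le\|\varepsilon_0\|_2\le C\sigma$, $\|\lambda\|\le C$ and $\lambda_v=\lambda_{-v}$. The number $\lambda_*=1-\sum_v\lambda_v$ satisfies $|\lambda_*|\le C\sigma m^{-c}$.*

*(iv) One has $\sum_{|l|\le2m}\pi_l\le C\sigma m^{N-c}$.*

**Proof of Lemma 4.2** For (i), apply (4.6) to a spike and to a linear function.

For (ii), use the spectral representation and the bounds

$$\int\min(1,\|\omega/m\|^4)f\le C\sigma^2,\qquad\int\min(1,\|\omega/m\|^2)f\le C\gamma^2\log m. \tag{4.8}$$

The first controls contrasts, including the coordinates of $\tilde Z_0^\circ$. The second controls $\partial\tilde Z_0$.

For (iii), note that $Z_0-\bar Z_0$ is given by a contrast, so $\|\varepsilon_0\|_2\le C\sigma$. Part (i) then gives the lower bound and $\|\lambda\|\le C$. The symmetry of $\lambda$ follows from its uniqueness, since the covariance is even. Consequently $\varepsilon_0-\lambda_*\bar Z_0$ is given by a bounded contrast. By (4.8), its covariance with $\bar Z_0$ is $O(\gamma^2\log m)$. That covariance equals $-\lambda_*\operatorname{Var}\bar Z_0$, and $\operatorname{Var}\bar Z_0\ge c$. Finally, $\gamma^2\log m\le C\sigma m^{-c}$ because $0<\nu<2$.

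For (iv), the spectral density of $Z$ at $\theta\in[-\pi,\pi]^N$ is

$$m^N\sum_{n\in\mathbb Z^N}f\big(m(\theta+2\pi n)\big)\le C\sigma^2\|\theta\|^{-2\nu-N}.$$

The field $\varepsilon$ is obtained from $Z$ through the transfer function

$$A(\theta)=1-\sum_v\lambda_v\cos(\theta\cdot v),\qquad|A(\theta)|\le|\lambda_*|+C\|\theta\|^2. \tag{4.9}$$

Split $\varepsilon$ into its frequencies below and above $\|\theta\|=m^{-1/4}$. The low part has variance at most $C\lambda_*^2+C\sigma^2m^{-(4-2\nu)/4}$. The high part has spectral density at most $C\sigma^2m^{(2\nu+N)/4}\le C\sigma^2m^{3N/4}$. Its squared covariances with any variable of unit variance therefore have sum at most $C\sigma^2m^{3N/4}$. Applying these bounds to an orthonormal basis of the span of $(Z_0,\tilde Z_0)$ gives $\sum_{|l|\le2m}\pi_l^2\le C\sigma^2m^{N-c}$. We conclude by the Cauchy–Schwarz inequality. ∎

**Lemma 4.3** *Let $E_{ij}=\{\|\tilde Z_i-\tilde Z_j\|\le2h\}$, and let $i,j,l\in\mathcal I_m$ with $|i-j|\ge8R$.*

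*(i) One has $\mathbf P(E_{ij})\le C\eta^d|i-j|^{-Q}$.*

*(ii) If $|i-j|\le\min(|l-i|,|l-j|)$, then $\mathbf P(E_{ij}\cap E_{lj})\le C\eta^{2d}|i-j|^{-Q}|l-j|^{-Q}$.*

*(iii) If $\nu>1$, then $\mathbf P(E_{ij})\le C\eta^{N+1}m^{1-\nu}|i-j|^{-1-N(\nu-1)}$.*

**Proof of Lemma 4.3** Put $a=|i-j|$. Take the plateau of scale $a$ at $i$ and, if $\nu>1$, the $N$ ramps. Add spikes at sites of $i+\mathcal V$, so that the restrictions to $i+\mathcal V$ form a basis. All these functions vanish on $j+\mathcal V$. For the $d$ functionals $\tilde Z_i-\tilde Z_j$, the determinant in (4.7) has modulus at least $c\sigma^da^Q$. This proves (i).

For (ii), add the corresponding family at $l$, with scale $|l-j|$, and the functionals $\tilde Z_l-\tilde Z_j$. Since $|l-i|\ge\max(a,|l-j|/2)$, each family vanishes on the other two vicinities. The matrix is block diagonal, and (ii) follows.

For (iii), use the $N+1$ functionals $\bar Z_i-\bar Z_j$ and $\partial\tilde Z_i-\partial\tilde Z_j$. Test them against the linear function in the direction $i-j$ and the $N$ ramps at $i$. The linear function is annihilated by the last $N$ functionals. The determinant is therefore at least $(a/m)(\sigma a^{\nu-1})^N$. ∎

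### 4.5 Proof of Theorem 3.1

Here $\eta=m^{-\beta}$, and $n_e=m^{N-Q}\eta^d$ is a positive power of $m$. By (4.2) and Lemma 4.2 (ii), $1+D\ge n_e/\log^{d+1}m$ with probability tending to $1$, uniformly in $f$. When $D>0$,

$$|\hat r-\lambda\cdot\tilde Z_0|\le Ch+|S|/D,\qquad S=\sum_{\mathcal T_m}K_i\varepsilon_i .$$

It is thus enough to prove

$$\mathbf ES^2\le C\sigma^2n_e^2\,m^{-c}. \tag{4.10}$$

The sites with $|i|<8R$ contribute $O(\sigma)$ to $\|S\|_2$, and we discard them. Let $\rho=m^{-b}$, where $b\in(0,1)$ will be chosen small. Call a pair $(i,j)$ *close* if $\min(|i|,|j|,|i-j|)<\rho m$.

*Close pairs.* By Gaussian tail bounds,

$$\mathbf E|K_iK_j\varepsilon_i\varepsilon_j|\le\sigma^2(\log m)^2\,\mathbf P(K_iK_j>0)+C\sigma^2m^{-2N}.$$

We apply Lemma 4.3 (i) when $|i-j|<8R$. Otherwise we apply Lemma 4.3 (ii) to a suitable ordering of $0,i,j$. Since $Q<N$, the sum of the probabilities is at most

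$$Cn_e+C\eta^{2d}\sum_{1\le|u|\le\rho m}|u|^{-Q}\sum_{1\le|w|\le2m}|w|^{-Q}\le C(n_e+n_e^2\rho^{N-Q}).$$

For any fixed $b$, these pairs therefore satisfy a bound of the form (4.10).

*Other pairs.* Let $X=(\tilde Z_i-\tilde Z_0,\tilde Z_j-\tilde Z_0)$, and let $P$ be the orthogonal projection on the span of its components. The weights $K_i,K_j$ are functions of $X$, and

$$\mathbf E[\varepsilon_i\varepsilon_j\mid X]=(P\varepsilon_i)(P\varepsilon_j)+\operatorname{Cov}(\varepsilon_i,\varepsilon_j)-\operatorname{Cov}(P\varepsilon_i,P\varepsilon_j).$$

By Lemma 4.2 (i), the coefficients of $P\varepsilon_i$ and $P\varepsilon_j$ on $X$ are bounded. The first term is thus $O(h^2)$ when $K_iK_j>0$. The second term is $O(\sigma\pi_{i-j})$.

For the third, write $P\varepsilon_i=u_0+u_i+u_j$, where $u_l$ is a combination of the components of $\tilde Z_l$. The function $t\mapsto\chi((mt-l)/(\rho m))$ equals $1$ on the vicinity of $l$ and $0$ on the other two. Multiplication by it has norm at most $C\rho^{-N-2}$ on $H$. By (4.6),

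$$\|u_l\|_2\le C\rho^{-N-2}\|P\varepsilon_i\|_2 .$$

Since $\varepsilon_i$ is orthogonal to $u_i$, we have $\|P\varepsilon_i\|_2^2=\mathbf E[\varepsilon_i(u_0+u_j)]$. It follows that

$$\|P\varepsilon_i\|_2\le C\rho^{-N-2}(\pi_i+\pi_{i-j}),$$

and the third term is at most $C\sigma$ times this quantity.

Lemma 4.3 (ii) gives $\mathbf P(K_iK_j>0)\le Cn_e^2m^{-2N}\rho^{-2Q}$. By Lemma 4.2 (iv), the total contribution of these pairs is at most

$$C\sigma^2n_e^2\,\rho^{-2Q}\big(\eta^2+\rho^{-N-2}m^{-c}\big),$$

where $c$ does not depend on $b$. Choosing $b$ small proves (4.10). ∎

### 4.6 Proof of Theorem 3.2

#### 4.6.1 Main arguments

In this paragraph $\nu_c\le\nu<2$, so that $\nu>1$ and $Q\ge N$. We shall see that a bandwidth $h=O(\sigma)$ finds too few matches, while a larger one cannot adapt to the covariance at the scale of the grid. The next two results are proved afterwards.

**Lemma 4.4** *Let $m\to\infty$ along a sequence, with $h$ and $f$ allowed to depend on $m$.*

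*(i) If $h\ge1/(m\log m)$, then $D\to\infty$ in probability.*

*(ii) If $e_m(f,h)\to0$, then $\mathbf P(0<D<1)\to0$.*

*(iii) If $e_m(f,h)\to0$ and $h=O(\sigma)$, then $\mathbf P(D>0)\to0$.*

**Proposition 4.2** *There is $\epsilon_0>0$ such that the following holds for all large $m$. For every $h>0$ and $f_0\in\mathcal F$, some $f\in\mathcal F$ coinciding with $f_0$ on $\{|\omega|\le\pi m\}$ satisfies $e_m(f,h)\ge\epsilon_0$.*

We need two further tools. The *shift by* $w\in\mathbb R^{\mathcal V}$ adds $\sigma w_v$ to $Z_v$ for each $v\in\mathcal V$. It leaves the responses $Z_i$, $i\in\mathcal T_m$, unchanged. Being a combination of spikes, it has $H$-norm at most $C\|w\|$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, the shifted field $Z^w$ satisfies

$$\mathbf P(Z^w\in E)\le e^{C\|w\|^2}\,\mathbf P(Z\in E)^{1/2} \tag{4.11}$$

for every event $E$. Next, for two configurations $Z,Z'$ with positive denominators,

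$$\hat r'-\hat r=\frac1{D'}\sum_{i\in\mathcal T_m}\Big(K_i'(Z_i'-Z_i)+(K_i'-K_i)(Z_i-\hat r)\Big). \tag{4.12}$$

*Proof of part (i).* The first assertion follows from Proposition 4.2. Now fix $(h_m)$. For each $m$, the covariance matrix of $(Z_i)_{i\in\mathcal I_m}$ is nonsingular and continuous in $f$. Hence $\lambda$ is continuous in $f$, and so is the law of the sample in total variation. The sets

$$\mathcal F_n=\{f:\ e_m(f,h_m)\le\epsilon_0/2\text{ for all }m\ge n\}$$

are therefore closed. They have empty interior, because the densities given by Proposition 4.2 converge to $f_0$ in $L^1$ as $m\to\infty$. Their union contains every density at which $(h_m)$ is efficient.

*Proof of part (ii).* Let $w_v=\lambda_v-\bar\lambda$. This is a bounded contrast, and

$$\lambda\cdot\tilde Z_0-\bar Z_0=w\cdot\tilde Z_0-\lambda_*\bar Z_0 .$$

By Lemma 4.2, it suffices to show that $w\to0$. Let primes refer to the field shifted by $w$. Efficiency and (4.11) give

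$$\hat r'-\hat r=\sigma\lambda\cdot w+o_{\mathbf P}(\sigma)=\sigma\|w\|^2+o_{\mathbf P}(\sigma).$$

We show that the left side is $o_{\mathbf P}(\sigma)$, arguing along subsequences. If $h=O(\sigma)$, then by Lemma 4.4 (iii) and (4.11), both predictors equal $\bar Z_0$ with probability tending to $1$.

Suppose that $h/\sigma\to\infty$. Both families of weights then vanish outside

$$I=\{i\in\mathcal T_m:\|\tilde Z_i-\tilde Z_0\|\le2h\}.$$

Let $Y_i=1+(|Z_i-\bar Z_i|+|w\cdot\tilde Z_i|)/\sigma$, so that $\mathbf EY_0^2\le C$. By Proposition 4.1 (i) and (4.1), the event

$$\max_{|i|\le2R}Y_i\le J,\qquad\sum_{i\in I}Y_i^2\le J(1+D)$$

has probability at least $1-C/J$. We work on this event, with constants depending on $J$.

For $i\in I$, we have $|Z_i-\bar Z_0|\le ChY_i$ and $|K_i'-K_i|\le C\sigma/h$. If $|i|>2R$, the shift changes $\|\tilde Z_0-\tilde Z_i\|^2$ by $2\sigma w\cdot(\tilde Z_0-\tilde Z_i)+\sigma^2\|w\|^2$. Since $K$ is radial, this gives the better bound

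$$|K_i'-K_i|\le C(\sigma/h)^2Y_i\qquad(|i|>2R).$$

In particular $|D'-D|=o(1+D)$. By Lemma 4.4 (ii) and (4.11), we may assume that neither denominator lies in $(0,1)$. Then either both vanish and $\hat r'=\hat r$, or both are at least $1$ and within a factor $2$ of each other. In the second case $|\hat r-\bar Z_0|\le Ch$, and (4.12) yields

$$|\hat r'-\hat r|\le C\sigma\Big(\frac\sigma h+\frac{\operatorname{Card}(I\cap\mathcal I_{2R})}{1+D}\Big).$$

If $h\ge1/(m\log m)$, the last ratio tends to $0$ in probability by Lemma 4.4 (i). Otherwise, by Lemma 4.2 (i), $I\cap\mathcal I_{2R}$ is empty with probability tending to $1$. Since $J$ is arbitrary, the proof is complete. ∎

#### 4.6.2 Proof of Lemma 4.4

If $h\ge1/(m\log m)$, the set $\mathcal C_{\log m}$ is covered by $Cm(\log m)^{2d}=o(m^N)$ sets of diameter $\kappa h$. Assertion (i) follows from Proposition 4.1 (ii), Lemma 4.2 (ii) and (4.1).

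For (ii) and (iii), we may now assume that $h<1/(m\log m)$. Call $i\in\mathcal T_m$ a *match* if $K_i>0$, and let $n_+$ be the number of matches. We claim that for fixed $J\ge1$ and $\epsilon>0$,

$$\mathbf P\big(1\le n_+\le J,\ |\hat r-\lambda\cdot\tilde Z_0|\le\epsilon\sigma\big)\le CJ^2\epsilon+o(1). \tag{4.13}$$

Since $h+\sigma\log m=o(1/m)$, Lemma 4.2 shows that, with probability tending to $1$,

$$\max_{i\in\mathcal I_m}|Z_i-\bar Z_i|\le\sigma\log m,\qquad\min_{v\in\mathcal V}|Z_v-Z_0|>2h+2\sigma\log m. \tag{4.14}$$

On this event, no two matches differ by an element of $\mathcal V$. Indeed, if $j$ and $i=j+v$ were matches, we would have $|Z_i-Z_v|\le h$ and $|Z_i-Z_0|\le h+2\sigma\log m$.

For $i\in\mathcal T_m$, compute $n_+^{(i)}$, $D^{(i)}$ and $\hat r^{(i)}$ with $\mathcal T_m\setminus(i+\mathcal V)$ in place of $\mathcal T_m$. Neither $\lambda\cdot\tilde Z_0$ nor the event

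$$G_i=\{K_i>0,\ n_+^{(i)}\le J,\ K_i\ge D^{(i)}/J\}$$

involves $Z_i$. On $G_i$, the predictor $\hat r^{(i)}$ is affine in $Z_i$, with slope at least $1/J$. By Lemma 4.2 (i), the conditional density of $Z_i$ given the other observations is at most $C/\sigma$. Therefore

$$\mathbf P\big(G_i,\ |\hat r^{(i)}-\lambda\cdot\tilde Z_0|\le\epsilon\sigma\big)\le CJ\epsilon\,\mathbf P(G_i).$$

If (4.14) and the event in (4.13) both hold, a match $i$ of largest weight satisfies $G_i$ and $\hat r^{(i)}=\hat r$. Moreover $\sum_i\mathbf 1_{G_i}\le J+d$, since any $G_i$ forces $n_+\le J+d$. Summing over $i$ proves (4.13).

If $e_m(f,h)\to0$, it follows that $\mathbf P(1\le n_+\le J)\to0$ for every $J$. Proposition 4.1 (i) with $Y_i=1$, together with (4.1), gives $\mathbf P(n_+>J,\ D<1)\le C/J$. This proves (ii).

If in addition $h=O(\sigma)$, then Lemma 4.3 (iii) and (4.3) give $\mathbf En_+\le Cm^{(N-Q)_+}=C$. Thus $\mathbf P(n_+>J)\le C/J$, which proves (iii). ∎

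#### 4.6.3 Proof of Proposition 4.2

Suppose the proposition is false. Then there is a sequence of triples $(m,h,f_0)$, with $m\to\infty$, along which $e_m(f,h)\to0$ uniformly over the densities $f$ allowed in the statement. We construct two such densities with different kriging weights, and show that (1.1) cannot follow both.

*Step 1: the two densities.* Let $f$ equal $f_0$ on $\{|\omega|\le\pi m\}$ and $c_1f_\nu$ elsewhere. Let $\lambda$ be its vector of weights, and let $A$ be given by (4.9). The contrast

$$\Lambda(Z)=Z_{e_1}+Z_{-e_1}-Z_{e_2}-Z_{-e_2}$$

has transfer function $B(\theta)=2\cos\theta_1-2\cos\theta_2$.

The map $A\mapsto\int_{[-\pi,\pi]^N}|AB|$ is a norm on the trigonometric polynomials with frequencies in $\mathcal I_R$. Since $A$ has constant coefficient $1$, this integral is at least $c$. Hence one of the periodic symmetric sets $\{AB>0\}$ and $\{AB<0\}$, say $\Theta$, satisfies $|\int_{\Theta\cap[-\pi,\pi]^N}AB|\ge c$. Define

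$$f'(\omega)=f(\omega)+c_3\,m^{-2\nu-N}\,\mathbf 1\{\omega/m\in\Theta,\ \pi m<|\omega|\le3\pi m\},$$

where the constant $c_3>0$ is small enough for $f'$ to belong to $\mathcal F$.

The lattice field associated with $f'$ can be realized as $Z'=Z+\zeta$, where $\zeta$ is independent of $Z$ and has spectral density $(3^N-1)c_3\sigma^2\mathbf 1_\Theta$. Let $\lambda'$ be the weights of $Z'$. The normal equations for the two fields give

$$\operatorname{Cov}\big((\lambda'-\lambda)\cdot\tilde Z_0',\Lambda(Z')\big)=\operatorname{Cov}\big(Z_0'-\lambda\cdot\tilde Z_0',\Lambda(Z')\big)=\operatorname{Cov}\big(\zeta_0-\lambda\cdot\tilde\zeta_0,\Lambda(\zeta)\big).$$

The last covariance has modulus at least $c\sigma^2$. By Lemma 4.2 (ii) and (iii), the first has modulus at most $C\sigma^2(\|\lambda'-\lambda\|+o(1))$. Therefore $\|\lambda'-\lambda\|\ge c$.

*Step 2: the predictions must separate.* Fix $t>0$ and shift both fields by $t(\lambda'-\lambda)/\|\lambda'-\lambda\|$. Denote the resulting predictors by $\hat r_t,\hat r_t'$ and their denominators by $D_t,D_t'$. By our assumption and (4.11),

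$$\hat r_t'-\hat r_t=t\sigma\|\lambda'-\lambda\|+(\zeta_0+\varepsilon_0-\varepsilon_0')+o_{\mathbf P}(\sigma).$$

The term in parentheses has $L^2$ norm at most $C\sigma$. We thus obtain a contradiction, by taking $t$ large, once we find a constant $C_*$ independent of $t$ such that

$$\liminf_m\mathbf P\big(|\hat r_t'-\hat r_t|\le C_*\sigma\big)\ge\tfrac12. \tag{4.15}$$

*Step 3: proof of (4.15).* After passing to a subsequence, either $h=O(\sigma)$ or $h/\sigma\to\infty$. In the first case, Lemma 4.4 (iii) and (4.11) show that $\hat r'_t-\hat r_t=\bar\zeta_0$ with probability tending to $1$, and (4.15) follows.

In the second case, let $I$ be the set of $i\in\mathcal T_m$ with $\|\tilde Z_i-\tilde Z_0\|\le2h$ or $\|\tilde Z_i'-\tilde Z_0'\|\le2h$. Put

$$Y_i=1+\big(|Z_i-\bar Z_i|+|\zeta_i|+\|\tilde\zeta_i\|\big)/\sigma .$$

These quantities, and the counts $M,M'$, refer to the unshifted fields. By Proposition 4.1 (i), with probability at least $3/4$,

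$$Y_0\le C,\qquad\sum_{i\in I}Y_i^2\le C(M+M').$$

We work on this event. None of the constants below depends on $t$.

For large $m$, the shift changes each difference of patterns by at most $2t\sigma\le\kappa h$. Hence the shifted weights $K_i,K_i'$ vanish outside $I$, and the argument for (4.1) gives $M+M'\le C(1+D_t+D_t')$. For $i\in I$,

$$|K_i'-K_i|\le C\frac\sigma hY_i,\qquad|Z_i-\bar Z_0|\le ChY_i,\qquad|Z_i'-Z_i|\le\sigma Y_i .$$

It follows that $|D_t'-D_t|=o(1+D_t+D_t')$. By Lemma 4.4 (ii) and (4.11), with probability tending to $1$ neither denominator lies in $(0,1)$. Two possibilities remain.

If both denominators vanish, then $|\hat r_t'-\hat r_t|=|\bar\zeta_0|\le C\sigma$. Otherwise both are at least $1$ and within a factor $2$ of each other. Then $\sum_IY_i^2\le C\min(D_t,D_t')$ and $|\hat r_t-\bar Z_0|\le Ch$, so that (4.12) gives

$$|\hat r_t'-\hat r_t|\le\frac C{D_t'}\sum_{i\in I}\Big(\sigma Y_i+\frac\sigma hY_i\cdot hY_i\Big)\le C\sigma .$$

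This proves (4.15), and hence the proposition. ∎

## References

[1] Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods, *SIAM Journal on Imaging Sciences*, **Vol. 5**, pp. 944–992.

[2] Berman, S.M. (1973). Local nondeterminism and local times of Gaussian processes, *Indiana University Mathematics Journal*, **Vol. 23**, pp. 69–94.

[3] Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality, arXiv:2610.24115.

[4] Biau, G. and Cadre, B. (2004). Nonparametric spatial prediction, *Statistical Inference for Stochastic Processes*, **Vol. 7**, pp. 327–349.

[5] Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields, *Journal of Applied Probability*, **Vol. 35**, pp. 608–621.

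[6] Dabo-Niang, S., Ternynck, C. and Yao, A.F. (2016). Nonparametric prediction of spatial multivariate data, *Journal of Nonparametric Statistics*, **Vol. 28**, pp. 428–458.

[7] Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations, *Journal of Applied Probability*, **Vol. 30**, pp. 790–804.

[8] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

[9] Hallin, M., Lu, Z. and Tran, L.T. (2004). Local linear spatial regression, *The Annals of Statistics*, **Vol. 32**, pp. 2469–2500.

[10] Krebs, J.T.N. (2016). Non-parametric regression for spatially dependent data with wavelets, arXiv:1609.06744.

[11] Lahiri, S.N. (1996). On inconsistency of estimators based on spatial data under infill asymptotics, *Sankhyā, Series A*, **Vol. 58**, pp. 403–417.

[12] Levina, E. and Bickel, P.J. (2006). Texture synthesis and nonparametric resampling of random fields, *The Annals of Statistics*, **Vol. 34**, pp. 1751–1773.

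[13] Lu, Z. and Tjøstheim, D. (2014). Nonparametric estimation of probability density functions for irregularly observed spatial data, *Journal of the American Statistical Association*, **Vol. 109**, pp. 1546–1564.

[14] Pitt, L.D. (1978). Local times for Gaussian vector fields, *Indiana University Mathematics Journal*, **Vol. 27**, pp. 309–330.

[15] Siviero, E., Chautru, E. and Clémençon, S. (2022). A statistical learning view of simple kriging, arXiv:2202.07365.

[16] Stein, M.L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York.

[17] Stone, C.J. (1977). Consistent nonparametric regression, *The Annals of Statistics*, **Vol. 5**, pp. 595–620.

[18] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
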